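\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{The Randomized Oracle Complexity of Orthant Prediction for $\ell_1$-Regularized Smooth Strongly Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Oracle Complexity of Orthant Prediction}
\institute{}
\maketitle

\begin{abstract}
Orthant based, working-set, splitting and barrier methods for $\ell_1$-regularized problems replace the regularizer by something simpler and solve the resulting subproblem. We ask how many subproblems are needed when each is solved exactly. In our model, a subproblem may put any convex term on half of the $n$ coordinates, while each remaining coordinate is fixed or carries a convex quadratic. The answer includes all local information about the loss. For smooth strongly convex losses with condition number $\kappa\ge4$, large $n$ and small $\varepsilon$, we prove that every randomized method needs
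$\Omega(\min\{\sqrt\kappa\log(1/\varepsilon),\sqrt n\log(1/\varepsilon),n\})$
subproblems in the worst case to reach relative accuracy $\varepsilon$. Accelerated proximal gradient or a short-step barrier method matches this bound up to a constant factor, provided that one of the first two terms attains the minimum and that $\kappa\le n$ or $\varepsilon\le1/\kappa$. In this range, no rule for predicting orthant faces improves on the better of these two methods. The hard losses are not quadratic, so the lower bound does not cover the Lasso or linear programming.

\keywords{Orthant Prediction \and Sparsity \and Oracle Complexity.}
\end{abstract}

\section{Introduction}

A standard way to obtain a sparse model is to add an $\ell_1$ penalty to a smooth loss $f$ and solve
\begin{equation}\label{prob}
\min_{x\in\R^n}\ \big\{F(x):=f(x)+\lambda\norm{x}_1\big\},\qquad\lambda>0 .
\end{equation}
Two tasks are combined in \eqref{prob}. One is to decide which entries of the solution are positive, negative or zero. The other is to minimize a smooth function once that decision is made. This paper measures the cost of the first task by making the second one free.

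First-order methods treat both tasks together. If $f$ is strongly convex with condition number $\kappa$, restarted FISTA~\cite{fista} reaches relative accuracy $\varepsilon$ with $O(\sqrt\kappa\log(1/\varepsilon))$ gradients. Orthant based methods~\cite{owlqn,farsa,oba} separate the tasks in the hope of avoiding this dependence on $\kappa$. They predict a face of an orthant, work on the smooth problem that lives on it, and revise the prediction. Chen et al.~\cite{obprox} carried this design to stochastic optimization with OBProx-SG, in which proximal steps predict a cover of the support and orthant steps optimize inside it. Working-set methods~\cite{blitz,celer} go further and solve \eqref{prob} itself on the predicted coordinates. For all these methods, the basic question is how often the prediction must be revised.

Barrier methods never commit to a face. They reweight the coordinates gradually and need about $\sqrt n\log(1/\varepsilon)$ steps~\cite{nn,renegar}. This remains true when a general convex term is kept intact in every subproblem~\cite{tkc}. Known lower bounds for interior-point methods~\cite{agv,dnt,toddye} constrain the trajectory of the method, so they do not exclude a faster method of a different kind. Indeed, structure can reduce the exponent to $1/3$~\cite{vladu}, and randomized reweighting can replace the number of constraints by the rank~\cite{ls}.

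Oracle lower bounds apply to all methods with a given kind of access. They are known for gradients~\cite{ny}, higher derivatives~\cite{ass}, matrix--vector products~\cite{bhsw,shamir}, Euclidean proximal maps of the terms of a finite sum~\cite{ws}, and weak proximal oracles~\cite{garber}. None of these models allows exact minimization of the loss on a freely chosen face or with freely chosen coordinate weights. A hard instance of smooth minimization, for example, is solved by one such operation.

\paragraph{\textbf{Our Contributions.}}
We study methods that call an exact solver for $f+q$. The surrogate $q$ may be any convex function on half of the coordinates, and is separable and quadratic on the rest. Throughout, $f$ is smooth and strongly convex.
\begin{itemize}
\item We prove that randomized methods need
$\Omega(\min\{\sqrt\kappa\log\frac1\varepsilon,\sqrt n\log\frac1\varepsilon,n\})$
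calls, for $\kappa\ge4$, large $n$ and small $\varepsilon$. The main point is that the hard instances need dimension only linear in $\kappa$ and in the number of calls. To our knowledge, this is the first lower bound of order $\sqrt n\log(1/\varepsilon)$ for arbitrary randomized methods in a model where path following attains that order.
\item We match the bound up to a constant factor in the range stated in Theorem~\ref{thm:tight}. The upper bounds come from known methods. In particular, when $\kappa\le n$ and $\sqrt\kappa\log(1/\varepsilon)\le n$, an exact subproblem solve is worth only a constant number of gradients in the worst case.
\item We show that covering the support is itself expensive. For solutions with $s$ nonzeros, with $s$ at least a constant and at most a small fraction of $n$, finding $n/2$ coordinates that contain the support can take $\Omega(s)$ calls. This holds even for $\kappa=4$.
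\end{itemize}

Our construction builds on familiar devices. Chains revealed one link at a time go back to~\cite{ny}. Offsets and flat regions that hide later links from random queries appear in~\cite{nem94,ws}. Bubeck et al.~\cite{bjlls} add a wall against large queries to obtain a $\sqrt n$-type threshold for parallel gradient methods. The new ingredients are a chain that separable quadratic surrogates cannot follow, and a counting argument that tolerates lucky queries.

\section{The Surrogate Method}

Algorithm~\ref{alg:outline} describes the class of methods that we study. Only calls to the oracle are counted. Memory, randomness and all other computation are unrestricted. We write $[x]_i$ for the $i$-th entry of $x$, $\norm\cdot$ for the Euclidean norm, and $\one$ for an all-ones vector.

\begin{algorithm}[h]
\caption{Outline of a surrogate method for \eqref{prob}.}\label{alg:outline}
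\begin{algorithmic}[1]
\For{$k=1,\dots,T$}
\State Choose a surrogate $q_k$ of the form \eqref{sur}, using earlier answers and a random seed.
\State Receive $x_k=\argmin_x\{f(x)+q_k(x)\}$ and the germ of $f$ at $x_k$.
\EndFor
\State \textbf{Return} any point $\hat x$ computed from the answers and the seed.
\end{algorithmic}
\end{algorithm}

\paragraph{\textbf{Surrogate Step.}}
A surrogate is a function
\begin{equation}\label{sur}
q(x)=q_W([x]_W)+\sum_{i\notin W}q^{(i)}([x]_i),\qquad W\subset\{1,\dots,n\},\quad |W|\le n/2 .
\end{equation}
Here $q_W$ is any proper closed convex function. Each $q^{(i)}$ is either a convex polynomial of degree at most two or the indicator function of a point. The set $W$ may change from call to call. Some limit on its size is needed, since otherwise one call would solve \eqref{prob}.

The \emph{germ} of $f$ at $x$ is the class of functions that agree with $f$ on some neighborhood of $x$ in $\R^n$. It determines $f(x)$, $\nabla f(x)$ and every higher derivative that exists at $x$.

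\paragraph{\textbf{Proximal and Orthant Steps.}}
Fixing all coordinates gives an ordinary derivative query. The model therefore contains proximal gradient, quasi-Newton and proximal Newton methods. Our lower bound also applies to stochastic methods such as OBProx-SG, by taking all terms of the finite sum equal to $f$.

Fixing some coordinates at zero and putting $\pm\lambda[x]_i$ on the others solves the smooth reduced-space problem of any orthant face, without its sign constraints. If the face has at most $n/2$ free coordinates, then $q_W$ can impose the sign constraints too. One call then solves the entire orthant subproblem of~\cite{obprox}. Taking $q_W=\lambda\norm\cdot_1$ gives an exact working-set step.

\paragraph{\textbf{Barrier Step.}}
Diagonal quadratics give the subproblems of ADMM and of iterative reweighting. They also give Algorithm~\ref{alg:barrier}, a short-step proximal path-following method in the style of~\cite{tkc}. It applies a logarithmic barrier to the dual variable $y=-\nabla f(x)$. The constants $\mu,L,\kappa$ are those of Assumption~1 below.

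\begin{algorithm}[h]
\caption{Barrier method.}\label{alg:barrier}
\begin{algorithmic}[1]
\State Query $g=\nabla f(0)$ and set $G=\operatorname{dist}(0,g+[-\lambda,\lambda]^n)$. If $G=0$, \textbf{return} $0$.
\State Set $[\underline y_i,\overline y_i]=[-\lambda,\lambda]\cap\big[-[g]_i-2\kappa G,\,-[g]_i+2\kappa G\big]$ for every $i$.
\State Set $B_i(z)=-\log(\overline y_i-z)-\log(z-\underline y_i)$ and $[y]_i=(\underline y_i+\overline y_i)/2$.
\State Query $x=\argmin_z\{f(z)+\ip yz\}$ and set $t=16\kappa^2G^2\sqrt n/\mu$.
\While{$t>\varepsilon G^2/(2L\kappa n)$}
\State $t\gets t/(1+1/(5\sqrt n))$.
\State Set $W=\emptyset$ and $q^{(i)}(z)=[y]_iz+\big(z-tB_i'([y]_i)\big)^2/\big(2tB_i''([y]_i)\big)$.
\State Query $x\gets\argmin\{f+q\}$ and set $y\gets-\nabla f(x)$.
\EndWhile
\State \textbf{Return} $\operatorname{prox}_{(\lambda/L)\norm\cdot_1}(x+y/L)$.
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}

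We now state the results. Their proofs are in the appendices.

\medskip\noindent\textbf{Assumption 1.}
\emph{The loss $f:\R^n\to\R$ is $\mu$-strongly convex with $\mu>0$, and $\nabla f$ is $L$-Lipschitz. The method knows $n$, $\lambda$, $\mu$ and $L$.}
\medskip

We write $\kappa=L/\mu$, $x^*$ for the minimizer of $F$, and $F^*=F(x^*)$. The main theorem is the following lower bound.

\begin{theorem}\label{thm:lower}
Let $\lambda>0$ and $\kappa\ge4$. Let $m\ge10$ and $n\ge C_0\max\{\kappa,m\}$ be integers, where $C_0=2\cdot10^8$. There is a distribution on finitely many losses, each satisfying Assumption~1 with $\mu=\lambda/\sqrt\kappa$ and $L=\lambda\sqrt\kappa$, with the following properties.
\begin{enumerate}
\item[(i)] The minimizer $x^*$ has exactly $100m+1$ nonzero entries.
\item[(ii)] For every randomized surrogate method that makes at most $m$ calls, with probability at least $7/10$,
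\begin{equation}\label{lower}
F(\hat x)-F^*\ \ge\ \frac{m}{16\sqrt\kappa}\exp\Big(-\frac{900\,m}{\sqrt\kappa}\Big)\big(F(0)-F^*\big)>0 .
\end{equation}
\end{enumerate}
\end{theorem}

The loss hides a chain of coordinate pairs. Stopping the chain at a pair leaves one sign violation in the variable and one in the shifted gradient. The $\ell_1$ term pushes both violations in the same direction, and this activates the next link. A quadratic surrogate responds linearly, so for one of the two orderings of the pair its net response has the wrong sign.

A query can also reach later links by accident. Its typical relative size on an unknown coordinate is $1/\sqrt n$, while the loss can charge a relative price of order $1/\sqrt\kappa$ for each link. This comparison is the source of the condition $n\ge C_0\kappa$. The next theorem shows that a condition of this kind is necessary.

\begin{theorem}\label{thm:upper}
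Under Assumption~1, for every $\varepsilon\in(0,1)$, Algorithm~\ref{alg:barrier} returns $\hat x$ with $F(\hat x)-F^*\le\varepsilon(F(0)-F^*)$ after at most
$2+\lceil6\sqrt n\log(32\kappa^4n^{3/2}/\varepsilon)\rceil$ calls.
\end{theorem}

Let $T(n,\kappa,\varepsilon)$ be the least number of calls with which a randomized surrogate method achieves $F(\hat x)-F^*\le\varepsilon(F(0)-F^*)$, with probability at least $1/2$, on every instance of Assumption~1 with $L/\mu=\kappa$.

\begin{theorem}\label{thm:tight}
There are absolute constants $c,C,n_0,\varepsilon_0>0$ such that, for $n\ge n_0$, $\kappa\ge4$ and $0<\varepsilon\le\varepsilon_0$,
\begin{align*}
T(n,\kappa,\varepsilon)&\ge c\min\big\{\sqrt\kappa\log(1/\varepsilon),\ \sqrt n\log(1/\varepsilon),\ n\big\},\\
T(n,\kappa,\varepsilon)&\le C\min\big\{\sqrt\kappa\log(1/\varepsilon),\ \sqrt n\log(n\kappa/\varepsilon)\big\}.
\end{align*}
In particular,
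\[
T(n,\kappa,\varepsilon)=\Theta\big(\sqrt{\min\{\kappa,n\}}\,\log(1/\varepsilon)\big)
\]
whenever $\sqrt{\min\{\kappa,n\}}\log(1/\varepsilon)\le n$ and either $\kappa\le n$ or $\varepsilon\le1/\kappa$.
\end{theorem}

Both upper bounds are deterministic, and neither uses a working set or a derivative beyond the gradient. In the stated range, these extra resources therefore improve the worst case by at most a constant factor.

The two-phase scheme of~\cite{obprox} first looks for a cover of the support and then stays inside it. Theorem~\ref{thm:lower} bounds the length of any such first phase that discards half of the coordinates.

\begin{corollary}\label{cor:cover}
In the setting of Theorem~\ref{thm:lower}, suppose a surrogate method makes at most $m-1$ calls and outputs a set of at most $n/2$ coordinates. This set contains the support of $x^*$ with probability at most $3/10$.
\end{corollary}

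On these instances the smallest nonzero entry $\delta$ of $x^*$ satisfies $m\ge\sqrt\kappa\log(1/\delta)/450$. A logarithmic dependence on $1/\delta$, as in the switching time of~\cite[Theorem~3]{obprox}, is thus needed to find such a cover.

\section{Conclusions}

We determined, in the range of Theorem~\ref{thm:tight}, how many exact subproblem solves a randomized method needs for a smooth strongly convex loss with an $\ell_1$ penalty. Accelerated proximal gradient is optimal for $\kappa\le n$, and short-step path following is optimal for $\kappa\ge n$.

These are worst-case statements with large constants, and they do not conflict with the practical success of orthant based methods. The hard instances violate strict complementarity. They are also not quadratic, which is unavoidable for an oracle that reveals Hessians. We do not settle the randomized complexity of the Lasso or of linear programming under linear-system solves, nor that of quadratic surrogates that couple all coordinates.

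\appendix

\section{The Hard Losses}\label{app:loss}

Multiplying $F$ by a constant, we may assume $\lambda=1$. Set
\[
\eta=\frac1{\sqrt\kappa}\le\frac12,\qquad \rho=\frac{1-\eta}{1+\eta},\qquad \tau_l=\rho^{2l},\qquad \theta=\frac\eta{64},\qquad J=100m .
\]
The hypothesis on $n$ gives
\begin{equation}\label{nbig}
\theta^2n\ge32000,\qquad n\ge36(J+1).
\end{equation}

\paragraph{\textbf{Construction.}}
Draw distinct coordinates $i_0,i_0',\dots,i_J,i_J'$ uniformly at random. We call $(i_l,i_l')$ \emph{pair $l$}. Put
\[
a_l=e_{i_l}+e_{i_l'},\qquad b_l=e_{i_l}-e_{i_l'}\qquad(0\le l\le J),\qquad a_{-1}=b_{J+1}=0 .
\]
Let $U$ and $V$ be the matrices with columns
\[
u_l=\tau_l(a_{l-1}+\rho b_l),\qquad v_l=\tau_l(a_{l-1}-\rho b_l)\qquad(0\le l\le J+1).
\]
The vectors $a_l,b_l$ are mutually orthogonal, so $\ip{u_l}{v_k}=0$ for $k\ne l$. For $l\ge1$, let $g_l=\ip{u_l}{v_l}/2$. This equals $(1-\rho^2)\tau_l^2$ for $l\le J$ and $\tau_l^2$ for $l=J+1$. In both cases $g_l>\eta\tau_l^2$.

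For $0\le j\le J+1$, define the polytope
\[
\mathcal A_j=\{\alpha:\ 1=\alpha_0\ge\alpha_1\ge\dots\ge\alpha_{J+1}\ge0,\quad \alpha_l=0\text{ for }l>j\}.
\]
Its vertices are the indicator vectors of $\{0,\dots,k\}$ for $0\le k\le j$. For $r\ge0$, $\xi\in\R^n$ and $\alpha,\beta\in\mathcal A_{J+1}$, let
\begin{align*}
h(r,\alpha,\beta)&=\frac{r^2}2+\frac\eta8\sum_{l=1}^{J+1}\tau_l^{1/2}(r-\tau_l)_+^{3/2}\Big[\frac4{\sqrt{1-\alpha_l/2}}+1-\beta_l\Big],\\
\Phi(x;\xi,\alpha,\beta)&=\frac{\norm{x-U\alpha-\xi}^2}{2\eta}+h(\norm\xi,\alpha,\beta)+\ip{V\beta}{\xi}\\
&\qquad+\sum_{l=1}^{J+1}g_l(\alpha_l-\beta_l+\alpha_l\beta_l).
\end{align*}
Finally, define
\begin{align*}
\varphi_j(x)&=\min_{\xi\in\R^n,\ \alpha\in\mathcal A_j}\ \max_{\beta\in\mathcal A_j}\ \Phi(x;\xi,\alpha,\beta),\\
f_j(x)&=\frac\eta2\norm x^2+(1-\eta^2)\varphi_j(x)-\ip\one x .
\end{align*}
The hard loss is $f=f_{J+1}$. For $j\le J$, the truncated loss $f_j$ depends only on pairs $0,\dots,j$.

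\begin{lemma}\label{lem:basic}
Each $f_j$ is $\eta$-strongly convex and has a $(1/\eta)$-Lipschitz gradient. For every $x$, the problem defining $\varphi_j(x)$ has a saddle point $(\xi,\alpha,\beta)$. Its component $\xi$, called the \emph{residual}, is unique and continuous in $x$. At any saddle point there is $Z\in[1,2]$ such that
\begin{equation}\label{graph}
\begin{aligned}
x&=(U\alpha+\xi)+\eta(V\beta+Z\xi),\\
\nabla f_j(x)+\one&=\eta(U\alpha+\xi)+(V\beta+Z\xi).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The function $t^{3/2}z^{-1/2}$ is jointly convex for $t\ge0$, $z>0$, because it is the perspective of $t^{3/2}$. It is also nondecreasing in $t$. Substitute $t=(\norm\xi-\tau_l)_+$ and $z=1-\alpha_l/2$, and use $1-\beta_l\ge0$. This shows that $\Phi-\norm\xi^2/2$ is jointly convex in $(x,\xi,\alpha)$.

Moreover, $\Phi$ is continuously differentiable and affine in $\beta$. It is coercive in $\xi$, uniformly in $\alpha,\beta$. A saddle point therefore exists by the minimax theorem. The term $\norm\xi^2/2$ makes $\xi$ unique. The minimizers $(\xi,\alpha)$ are locally bounded in $x$, and their limits are minimizers, so $\xi$ is continuous in $x$.

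Let $\Phi_0(\xi,\alpha,\beta)$ be $\Phi$ without its first term. Then $\varphi_j$ is the Moreau envelope, with parameter $\eta$, of the finite convex function $z\mapsto\min_\alpha\max_\beta\Phi_0(z-U\alpha,\alpha,\beta)$. Hence $\varphi_j$ is convex and $(1/\eta)$-smooth, with $\nabla\varphi_j(x)=(x-U\alpha-\xi)/\eta$. The constants for $f_j$ follow from $\eta+(1-\eta^2)/\eta=1/\eta$.

The bracket in $h$ lies in $[0,7]$. For $r>0$, therefore,
\begin{equation}\label{Z}
0\le\frac{\partial_rh}r-1\le\frac{21\eta}{16}\sum_{l:\,\tau_l<r}\Big(\frac{\tau_l}r\Big)^{1/2}\le\frac{21\eta}{16(1-\rho)}=\frac{21(1+\eta)}{32}<1 .
\end{equation}
Let $Z=\partial_rh/r$ at $r=\norm\xi$, with $Z=1$ if $\xi=0$. Stationarity in $\xi$ reads $(x-U\alpha-\xi)/\eta=V\beta+Z\xi$. Together with the formula for $\nabla\varphi_j$, this gives \eqref{graph}.\qed
\end{proof}

\begin{lemma}\label{lem:solution}
The minimizer of $F=f+\norm\cdot_1$ is $x^*=\sum_{l=0}^JX_le_{i_l}$, where $X_l=2(1+\eta)\tau_{l+1}$. Moreover, $0<F(0)-F^*\le4$.
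\end{lemma}

\begin{proof}
Since $(1+\eta)\tau_{l+1}=(1-\eta)\rho\tau_l$, we have $0<X_l\le2$ and
\[
U\one+\eta V\one=\sum_{l=0}^JX_le_{i_l},\qquad \eta U\one+V\one=\sum_{l=0}^JX_le_{i_l'} .
\]
Let $x^*$ denote the first vector, and consider $(\xi,\alpha,\beta)=(0,\one,\one)$. There $\nabla_\xi\Phi=0$. For $l\ge1$, we also have $\partial_{\alpha_l}\Phi=-\ip{u_l}{V\one}+2g_l=0$ and $\partial_{\beta_l}\Phi=0$. So this is a saddle point, and \eqref{graph} gives
\[
-\nabla f(x^*)=\one-\sum_lX_le_{i_l'}\in\partial\norm{x^*}_1 .
\]
Thus $x^*$ is the minimizer. It is nonzero, so $F(0)>F^*$.

The saddle value is $\eta\norm{V\one}^2/2+\sum_lg_l\ge0$. As $x^*\ge0$, it follows that $F^*\ge0$. At $x=0$, choose $\alpha=(1,0,\dots,0)$ and $\xi=-u_0$. The first term of $\Phi$ vanishes and its last sum is nonpositive. By \eqref{Z}, $h\le\norm\xi^2\le2$. Finally, $\ip{V\beta}\xi=2\rho^2\le2$. Hence $F(0)\le4$.\qed
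\end{proof}

The next lemma gives a condition under which a truncated loss cannot be told apart from $f$. Write $Y_l(\xi)=|[\xi]_{i_l}|+|[\xi]_{i_l'}|$.

\begin{lemma}\label{lem:trunc}
Let $j\le J$, and let $\xi$ be the residual of $f_j$ at $x$. Suppose that
\begin{align}
\ip{a_j}\xi&\le2\theta\norm\xi,\label{stop}\\
\sum_{l=j+1}^kY_l(\xi)&\le\theta(k-j)\norm\xi\qquad\text{for all }j<k\le J.\label{quiet}
\end{align}
Then $f=f_j$ on a neighborhood of $x$. In particular, if $x$ minimizes $f_j+q$, then $f$ and $f_j$ give the same answer to the surrogate $q$.
\end{lemma}

\begin{proof}
Let $r=\norm\xi$ and define the price of link $l$ by
\[
\pi_l=g_l+\frac\eta8\tau_l^{1/2}(r-\tau_l)_+^{3/2}.
\]
Then $\pi_l>\eta\tau_lr/8$. For $r\le8\tau_l$ this follows from $g_l>\eta\tau_l^2$. For $r>8\tau_l$ it follows from $(t-1)^{3/2}\ge t$ for $t\ge8$.

Take a saddle point $(\xi,\alpha,\beta)$ for $\varphi_j(x)$. For $l>j$ we have $\alpha_l=\beta_l=0$, so $\ip{u_l}{V\beta}=0$. By \eqref{graph},
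\[
\partial_{\alpha_l}\Phi=\pi_l-Z\ip{u_l}\xi,\qquad-\partial_{\beta_l}\Phi=\pi_l-\ip{v_l}\xi .
\]
Both are at least $\pi_l-2\tau_lw_l$, where $w_l=\ip{a_{l-1}}\xi_++|\ip{b_l}\xi|$. For $j<k\le J+1$, conditions \eqref{stop} and \eqref{quiet} give
\[
\sum_{l=j+1}^kw_l\le2\theta r+2\sum_{l=j+1}^{\min\{k,J\}}Y_l(\xi)\le4\theta(k-j)r=\frac{\eta(k-j)r}{16}.
\]
So all partial sums of $\eta r/8-2w_l$, starting from $l=j+1$, are nonnegative. The weights $\tau_l$ are positive and decreasing. By Abel summation, the partial sums of $\tau_l(\eta r/8-2w_l)$ are nonnegative as well. Therefore
\begin{equation}\label{strict}
\sum_{l=j+1}^k(\pi_l-2\tau_lw_l)>0\qquad\text{for all }j<k\le J+1 .
\end{equation}

By \eqref{strict}, each vertex $k>j$ of $\mathcal A_{J+1}$ is worse than vertex $j$ for the linearized problem of either player. The first-order optimality conditions thus extend from $\mathcal A_j$ to $\mathcal A_{J+1}$. By convexity, $(\xi,\alpha,\beta)$ is also a saddle point for $\varphi_{J+1}(x)$, and $f(x)=f_j(x)$.

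The finitely many strict inequalities \eqref{strict} depend on $x$ only through $\xi$. By Lemma~\ref{lem:basic} they persist near $x$, so $f=f_j$ near $x$. The last claim holds because a local minimizer of the strongly convex function $f+q$ is its unique minimizer.\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Let $\mathcal F_j$ be the $\sigma$-field generated by pairs $0,\dots,j$. We first show that \eqref{stop} holds with constant probability. This is the only place where the separable quadratic form of the surrogate is used.

\begin{lemma}\label{lem:stop}
Let $1\le j\le J$, and let $q$ be an $\mathcal F_{j-1}$-measurable surrogate. Let $\xi$ be the residual of $f_j$ at $x=\argmin\{f_j+q\}$. Given $\mathcal F_{j-1}$, condition \eqref{stop} holds with probability at least $1/18$.
\end{lemma}

\begin{proof}
Condition on $\mathcal F_{j-1}$. For $i\notin W$, the optimality condition in coordinate $i$ prescribes the value of a convex combination of $[x]_i$ and $[\nabla f_j(x)+\one]_i$. Substitute \eqref{graph} and divide by $1+\eta$. This gives $\gamma_i\in[0,1]$ and $c_i\in\R$, depending only on $q$ and $\eta$, such that
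\[
\gamma_i[U\alpha+\xi]_i+(1-\gamma_i)[V\beta+Z\xi]_i=c_i .
\]
Equivalently,
\begin{equation}\label{coord}
[\xi]_i=\frac{c_i-\gamma_i[U\alpha]_i-(1-\gamma_i)[V\beta]_i}{\gamma_i+(1-\gamma_i)Z}.
\end{equation}
The denominator lies in $[1,2]$.

Consider the coordinates outside $W$ and outside pairs $0,\dots,j-1$. Let $I_1$ consist of the $\lceil n/9\rceil$ among them with the largest $|c_i|$, and let $I_2$ be the rest. By \eqref{nbig},
\[
|I_2|\ge\frac n2-2J-\frac n9-1\ge\frac n3+1 .
\]
So both $i_j$ and $i_j'$ lie in $I_2$ with probability at least $1/9$. The two are exchangeable, so with probability at least $1/18$ we also have $\gamma_{i_j}\ge\gamma_{i_j'}$. We show that \eqref{stop} holds on this event.

The vectors $U\alpha$ and $V\beta$ vanish on $I_1$. By \eqref{coord}, $|[\xi]_i|\ge|c_i|/2$ there. Hence
\begin{equation}\label{csmall}
\max\{|c_{i_j}|,|c_{i_j'}|\}\le\min_{i\in I_1}|c_i|\le6\norm\xi/\sqrt n .
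\end{equation}
Since $\alpha_{j+1}=\beta_{j+1}=0$, the entries of $U\alpha$ on pair $j$ are $(A,-A)$ and those of $V\beta$ are $(-A',A')$. Here $A=\rho\tau_j\alpha_j\ge0$ and $A'=\rho\tau_j\beta_j\ge0$. With the realized values of $A,A',Z$, define
\[
H(\gamma)=\frac{(1-\gamma)A'-\gamma A}{\gamma+(1-\gamma)Z},\qquad\text{so that}\qquad H'(\gamma)=-\frac{AZ+A'}{(\gamma+(1-\gamma)Z)^2}\le0 .
\]
Then \eqref{coord}, \eqref{csmall} and \eqref{nbig} give
\[
\ip{a_j}\xi\le|c_{i_j}|+|c_{i_j'}|+H(\gamma_{i_j})-H(\gamma_{i_j'})\le\frac{12\norm\xi}{\sqrt n}\le2\theta\norm\xi .
\]
This is \eqref{stop}.\qed
\end{proof}

When $n$ is proportional to $\kappa$, condition \eqref{quiet} can fail with constant probability, so a union bound over the calls is not available. We bound instead the expected distance to its first failure. We use Kingman's inequality~\cite{kingman}: if a random walk $(S_d)$ with $S_0=0$ has i.i.d.\ increments of mean $-a<0$ and finite variance $v$, then $\E\sup_{d\ge0}S_d\le v/(2a)$.

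\begin{lemma}\label{lem:jump}
Let $j\le J$ and let $\xi$ be $\mathcal F_j$-measurable. Let $D=k-j$ for the first $k$ at which \eqref{quiet} fails, and let $D=0$ if it never fails. Then $\E[D\mid\mathcal F_j]\le16/(\theta^2n)$.
\end{lemma}

\begin{proof}
Condition on $\mathcal F_j$. If $\xi=0$ then $D=0$, so assume $\norm\xi=1$. For $t\ge0$, let $N(t)=\#\{i:|[\xi]_i|>t\}$. Let $\omega\ge0$ be a random variable with $\Pr(\omega>t)=\min\{1,2N(t)/n\}$. Then
\[
\E\omega^2\le\frac2n\int_0^\infty2tN(t)\,dt=\frac2n .
\]
Draw the remaining coordinates of the chain one at a time. Each is uniform on at least $n/2$ candidates. Given the earlier draws, the magnitude of the corresponding entry of $\xi$ is therefore stochastically dominated by $\omega$. Successive quantile couplings give i.i.d.\ variables $\overline Y_l\ge Y_l(\xi)$, each a sum of two independent copies of $\omega$. We extend them to an infinite i.i.d.\ sequence. Their variance is at most $4/n$, and their mean is at most $\sqrt{8/n}\le\theta/4$.

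Let $K=\sup_{d\ge0}\sum_{l=j+1}^{j+d}(\overline Y_l-\theta/2)$. Kingman's inequality gives $\E K\le8/(\theta n)$. A failure at distance $d$ implies $K>\theta d/2$. Hence $D\le2K/\theta$, which proves the claim.\qed
\end{proof}

We now prove the theorem. Part (i) and the regularity of $f$ follow from Lemmas~\ref{lem:basic} and~\ref{lem:solution}. For part (ii), it suffices to fix the random seed. The method is then a map from sequences of answers to the next surrogate. We extend this map arbitrarily to all finite sequences, so that the method keeps making calls. Its output depends on the first $m$ answers only.

\paragraph{\textbf{Step 1: simulating the method.}}
We reveal the pairs in order and maintain a stack of provisional answers. Initially pair $0$ is revealed and the stack is empty. Stage $j=1,\dots,J$ has three parts.
\begin{enumerate}
\item Let $q$ be the surrogate that the method chooses after receiving the answers on the stack, from bottom to top.
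\item Reveal pair $j$. Compute the answer of $f_j$ to $q$ and its residual $\xi^j$. If $\xi^j$ satisfies \eqref{stop}, push this answer on the stack.
\item Call an entry pushed at stage $k<j$ \emph{violated} if
$\sum_{l=k+1}^jY_l(\xi^k)>\theta(j-k)\norm{\xi^k}$.
If the stack contains a violated entry, remove the lowest one and all entries above it.
\end{enumerate}
The stack after stage $j$ is $\mathcal F_j$-measurable. Every entry of the final stack satisfies \eqref{stop} and \eqref{quiet}. By Lemma~\ref{lem:trunc}, it is the true answer of $f$ to its surrogate. The entries below it have not changed since it was pushed. By induction from the bottom, the final stack is an initial segment of the true run of the method on $f$.

\paragraph{\textbf{Step 2: the final stack is tall.}}
By Lemma~\ref{lem:stop}, the number of pushes stochastically dominates a $\mathrm{Binomial}(100m,1/18)$ variable. By Chebyshev's inequality and $m\ge10$, there are at least $3m$ pushes with probability at least $9/10$.

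Let $D_k$ be the variable of Lemma~\ref{lem:jump} for $\xi^k$. An entry pushed at stage $k$ can trigger a removal only at stage $k+D_k$, and only if $D_k\ge1$. There is at most one push per stage, so this removal deletes at most $D_k+1\le2D_k$ entries. By \eqref{nbig}, the expected total number of deleted entries is at most
\[
2\sum_{k=1}^J\E D_k\le\frac{3200\,m}{\theta^2n}\le\frac m{10}.
\]
By Markov's inequality, at most $m$ entries are deleted with probability at least $9/10$. So the final stack has at least $2m$ entries with probability at least $8/10$.

On this event, its bottom $m$ entries were pushed by stage $J-m$ and were not removed afterwards. Let $\tilde x$ be the output computed from the bottom $m$ entries after stage $J-m$, with $\tilde x=0$ if there are fewer. Then $\tilde x$ is $\mathcal F_{J-m}$-measurable and
\begin{equation}\label{same}
\Pr(\hat x=\tilde x)\ge8/10 .
\end{equation}

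\paragraph{\textbf{Step 3: the output misses the end of the chain.}}
Condition on $\mathcal F_{J-m}$. Outside pairs $0,\dots,J-m$, the vector $x^*$ has exactly $m$ nonzero entries, each at least $X_J$. Let $I$ be the set of coordinates outside those pairs with $[\tilde x]_i\ge X_J/2$.

If $|I|\ge2m$, then $x^*$ vanishes on at least $m$ elements of $I$. If $|I|<2m$, then each of $i_{J-m+1},\dots,i_J$ lies in $I$ with probability at most $4m/n$. By Markov's inequality, at least half of them lie outside $I$, except with probability at most $8m/n\le1/10$.

In both cases, with probability at least $9/10$, the vectors $\tilde x$ and $x^*$ differ by at least $X_J/2\ge\tau_{J+1}$ in at least $m/2$ coordinates. Combine this with \eqref{same}, strong convexity and Lemma~\ref{lem:solution}. With probability at least $7/10$,
\[
F(\hat x)-F^*\ge\frac\eta2\cdot\frac m2\,\tau_{J+1}^2\ge\frac{\eta m}{16}\,\rho^{400m+4}\big(F(0)-F^*\big).
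\]
For $\eta\le1/2$ we have $\log(1/\rho)\le2.2\,\eta$. Hence $\rho^{400m+4}\ge e^{-900\eta m}$, which proves \eqref{lower}.\qed

\section{Proof of Theorem~\ref{thm:upper}}

If $G=0$, then $x^*=0$. Assume $G>0$. Strong convexity gives $\norm{x^*}\le G/\mu$, and one proximal gradient step from the origin gives $F(0)-F^*\ge G^2/(2L)$. The vector $y^*=-\nabla f(x^*)$ lies in $[-\lambda,\lambda]^n$ and within distance $\kappa G$ of $-g$. So each interval $[\underline y_i,\overline y_i]$ contains $[y^*]_i$ and has positive length.

\paragraph{\textbf{The invariant.}}
We claim that after the initialization and after every iteration, $y=-\nabla f(x)$ lies in the interior of the box and
\[
\Delta(x,y,t):=\Big(\sum_i\frac{([x]_i/t-B_i'([y]_i))^2}{B_i''([y]_i)}\Big)^{1/2}\le\frac14 .
\]
Initially $B_i'=0$, $B_i''\ge(2\kappa G)^{-2}$ and $\norm x\le\norm{g+y}/\mu\le2\kappa G\sqrt n/\mu$. The claim follows from the initial value of $t$.

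For the induction, write $P_i=1/(\overline y_i-[y]_i)$ and $Q_i=1/([y]_i-\underline y_i)$. Then $B_i'=P_i-Q_i$ and $B_i''=P_i^2+Q_i^2\ge(B_i')^2$. With $\sigma=1/(5\sqrt n)$ and $t^+=t/(1+\sigma)$,
\[
\Delta(x,y,t^+)\le(1+\sigma)\Delta(x,y,t)+\sigma\sqrt n\le\frac12 .
\]
Let $(x^+,y^+)$ be the next pair and $d_i=[y^+-y]_i$. Optimality in the subproblem gives $[x^+]_i=t^+(B_i'+B_i''d_i)$. Convexity of $f$ gives $\ip{x^+-x}{y^+-y}\le0$. Together they imply
\[
\sum_iB_i''d_i^2\le\sum_i\big([x]_i/t^+-B_i'\big)d_i .
\]
By the Cauchy--Schwarz inequality, $\sum_iB_i''d_i^2\le1/4$. In particular, $|P_id_i|$ and $|Q_id_i|$ are at most $1/2$, so $y^+$ is interior. The new values are $P_i^+=P_i/(1-P_id_i)$ and $Q_i^+=Q_i/(1+Q_id_i)$, and
\[
B_i'([y^+]_i)-[x^+]_i/t^+=P_i^+(P_id_i)^2-Q_i^+(Q_id_i)^2 .
\]
After division by $\sqrt{(P_i^+)^2+(Q_i^+)^2}$, the right side has magnitude at most $B_i''d_i^2$. Thus $\Delta(x^+,y^+,t^+)\le\sum_iB_i''d_i^2\le1/4$, proving the claim.

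\paragraph{\textbf{Termination.}}
If $[x]_i>0$, the invariant gives
\[
[x]_i\le t\big(P_i-Q_i+(P_i+Q_i)/4\big)\le5tP_i/4 .
\]
Hence $[x]_i[y^*-y]_i\le5t/4$. The case $[x]_i<0$ is symmetric. Also $\ip{x^*}y\le\lambda\norm{x^*}_1=\ip{x^*}{y^*}$. By strong convexity,
\[
\mu\norm{x-x^*}^2\le\ip{x-x^*}{y^*-y}\le5nt/4 .
\]
The final proximal gradient step satisfies $F(\hat x)-F^*\le(L/2)\norm{x-x^*}^2$~\cite{fista}. At termination, therefore,
\[
F(\hat x)-F^*\le\kappa nt\le\frac{\varepsilon G^2}{2L}\le\varepsilon\big(F(0)-F^*\big).
\]
The ratio of the initial $t$ to the stopping threshold is $32\kappa^4n^{3/2}/\varepsilon$, and $\log(1+\sigma)\ge1/(6\sqrt n)$. This gives the stated number of calls.\qed

\section{Proofs of Theorem~\ref{thm:tight} and Corollary~\ref{cor:cover}}

\paragraph{\textbf{Theorem~\ref{thm:tight}.}}
After $k$ gradient calls from a point $x$, FISTA has error at most $2L\norm{x-x^*}^2/(k+1)^2$~\cite{fista}. By strong convexity, this is at most $4\kappa(F(x)-F^*)/(k+1)^2$. Restarting every $\lceil3\sqrt\kappa\rceil$ calls halves the error each time, which gives the first upper bound. The second is Theorem~\ref{thm:upper}.

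For the lower bound, take $n_0=10C_0$ and $\varepsilon_0=e^{-9000}$. Set
\[
\kappa'=\min\Big\{\kappa,\frac n{C_0}\Big\},\qquad m=\Big\lfloor\min\Big\{\frac{\sqrt{\kappa'}\log(1/\varepsilon)}{1800},\ \frac n{C_0}\Big\}\Big\rfloor .
\]
Then $\kappa'\ge4$, $m\ge\max\{10,\sqrt{\kappa'}\}$ and $n\ge C_0\max\{\kappa',m\}$. Apply Theorem~\ref{thm:lower} with $\kappa'$. Its losses also satisfy Assumption~1 with ratio $\kappa$, after enlarging $L$. Every method with at most $m$ calls has relative error at least $\sqrt\varepsilon/16>\varepsilon$ with probability at least $7/10$. By averaging, the same holds on some fixed instance. Hence $T(n,\kappa,\varepsilon)>m$, which is the lower bound.

If $\kappa>n$ and $\varepsilon\le1/\kappa$, then $\log(n\kappa/\varepsilon)\le3\log(1/\varepsilon)$. The last assertion follows.\qed

\paragraph{\textbf{Corollary~\ref{cor:cover}.}}
Let $W$ be the output set. Make one more call, with $q_W=\lambda\norm\cdot_1$ and all other coordinates fixed at zero. If $W$ contains the support of $x^*$, this call returns $x^*$. By \eqref{lower}, that happens with probability at most $3/10$.\qed

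\end{document}
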